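# Resilient Distributed Estimation Before the Alarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flag raising distributed estimator guarantees that the normal agents either detect an attack or converge. This paper asks how wrong their estimates can be while detection is pending, and for how long. Suppose that no flag has been raised by time $ct$, where $c\ge1$, and let $\rho$ be the largest ratio of adversarial to normal Fisher information over all directions. We determine the minimax error at time $t$, in units of the iterated logarithm envelope of the attack-free centralized estimator. It equals $1$ if $\rho<1$ and $\sqrt{1+\rho/c}$ if $\rho\ge1$. Thus an adversarial minority can do no first-order damage, even transiently, and the damage jumps when the minority becomes one half. The upper bounds hold whenever the normal agents are connected and globally observable. The lower bounds hold for all algorithms, including centralized ones.

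## I. Introduction

Sensor networks, vehicle teams, and grid controllers act on their estimates while they are still computing them. Adversarial agents can corrupt these estimates, and one defense is to estimate and test for an attack simultaneously. Chen, Kar, and Moura [1] introduced the Flag Raising Distributed Estimator ($\mathcal{FRDE}$) for this purpose. If the normal agents are connected and globally observable, then either one of them raises a flag or all of their estimates converge to the parameter. The adversaries may be a majority.

This guarantee constrains only those executions in which a flag is *never* raised. An attack that is eventually detected counts as defeated, whatever it achieved in the meantime. An agent that must act at time $t$, however, knows only that its flag has not been raised *yet*.

We therefore ask: if no flag has been raised by time $ct$, how large can the error at time $t$ have been? The case $c=1$ concerns an estimate that is used at once. A larger $c$ concerns an estimate that is held back before use.

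### A. Literature Review

Reference [1] proves the rate $o(t^{-\tau_0})$, for $\tau_0<\tau<1/2$, on executions that are never flagged. Subsequent estimators tolerate attacks without detecting them [2]–[4]. They need enough redundancy to outvote the adversary, and they establish convergence rates rather than optimal constants. Without adversaries, distributed estimators can match the centralized asymptotic covariance [5].

Work on stealthy attacks bounds the degradation of a dynamical system under a stealth constraint [6], [7]. Work on Byzantine and covert change detection studies the delay in detecting a change [8], [9]. The closest formulation to ours is integrity monitoring in satellite navigation, which bounds the probability of a large error without an alert and shows that estimators other than least squares can reduce it [10]. That analysis concerns one batch of measurements. In our problem, the false alarm constraint covers an infinite horizon, and the adversary chooses when to strike after watching the noise.

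Time-uniform estimation has an unavoidable scale $\sqrt{\log\log t/t}$ [11], [12], attained by confidence sequences [13].

We borrow several devices. Raising an alarm when confidence sets fail to intersect appears in change detection [14]. Comparing relayed values and aborting on disagreement is standard in secure computation [15]. Subset search is standard in secure estimation [16], and limiting the displacement from an efficient estimate follows [10], [17]. Attacks that first wait and then overwrite are used against channel codes in [18].

### B. Summary of Contributions

We present a Retrospective Flag Raising Estimator ($\mathcal{RFRE}$) with two output rules. Both are asymptotically efficient in the absence of an attack. Let $F$ and $F_{\mathcal N}$ be the information matrices of all agents and of the normal agents.

1. Under the *least squares rule*, an estimate from time $t$ that is unflagged at time $ct$ lies in the iterated logarithm ellipsoid of the covariance $\frac1cF_{\mathcal N}^{-1}+(1-\frac1c)F^{-1}$. For $c=1$, this is the ellipsoid of an oracle that knows the adversaries and discards their data.
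2. Under the *corrected rule*, if the normal agents hold more than half of the information in every direction, then the error stays within the attack-free envelope until the flag is raised.
3. Explicit attacks give matching lower bounds and the minimax law stated in the abstract.

Section II states the model, Section III describes $\mathcal{RFRE}$, and Section IV contains the upper and lower bounds. Section V gives examples, and Section VI concludes.

## II. Background

### A. Notation

For $P\succeq0$, write $\|x\|_P^2=x^TPx$, and let $P^\dagger$ be the pseudoinverse. Write $x_+=\max(x,0)$. Intervals of times or rounds contain only integers. Logarithms are natural, and
$$\ell_t=\sqrt{2\log\log t/t}.$$

### B. Sensing and Communication Model

Agents $1,\dots,N$ exchange messages synchronously over a connected undirected graph $G$. The parameter $\theta^*$ lies in a ball $\Theta\subset\mathbb R^M$ of positive radius. At time $t\geq1$, agent $n$ measures
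$$y_n(t)=H_n\theta^*+w_n(t).$$

**Assumption 1.** The noise is i.i.d. over time and independent across agents. It has mean zero, a known covariance $\Sigma_n\succ0$, and a finite moment of order $2+\epsilon_0$ for some $\epsilon_0\in(0,1]$.

Reference [1] needs only second moments. We use the extra moment only to control false alarms.

Let $F_n=H_n^T\Sigma_n^{-1}H_n$ and $F_{\mathcal X}=\sum_{n\in\mathcal X}F_n$, and let $F=\sum_nF_n\succ0$. By the law of the iterated logarithm, the attack-free centralized least squares estimate has $\limsup_t\|\hat\theta(t)-\theta^*\|_F/\ell_t=1$ almost surely. We use $\ell_t$ as the unit of error.

**Specification 1.** During a trusted setup, the agents learn their labels and the matrices $F_1,\dots,F_N$. They need not learn $G$.

An algorithm gives each agent an estimate $x_n(t)$ and an irrevocable flag, raised at a time $T_n\le\infty$. Let $T=\min_nT_n$. The false alarm probability is $P_{FA}=\sup_{\theta\in\Theta}\mathbb P_\theta(T<\infty)$, where $\mathbb P_\theta$ is the law without adversaries.

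### C. Threat Model

The agents are partitioned into an unknown adversarial set $\mathcal A$ and a normal set $\mathcal N$.

**Specification 2.** The adversaries know $\theta^*$, the network, the algorithm, and all past and present measurements of all agents. They may collude, randomize, and send arbitrary messages. They do not know future noise.

**Assumption 2.** The set $\mathcal A$ is *admissible*: $\mathcal N$ induces a connected subgraph, and $F_{\mathcal N}\succ0$.

This is the resilience condition of [1]. The *information ratio* of $\mathcal A$ is
$$\rho=\lambda_{\max}(F_{\mathcal N}^{-1}F_{\mathcal A}).$$

**Definition 1.** For $c\ge1$, $\kappa>0$, and $P\succ0$, let
$$\Phi(c,\kappa,P)=\lim_{s\to\infty}\ \sup_{\theta^*,\,\text{attacks}}\mathbb P\big(\exists n\in\mathcal N,\ t\ge s:\ T_n>ct,\ \|x_n(t)-\theta^*\|_P>\kappa\ell_t\big).$$
The *protection constant* of the algorithm against $\mathcal A$ is $\kappa(c)=\inf\{\kappa:\Phi(c,\kappa,F)=0\}$.

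The order of the limit and the supremum matters. Any single attack that is eventually detected becomes invisible as $s\to\infty$, so a bound for each fixed attack says nothing about its transient.

**Proposition 1.** *Suppose that the false alarm bound of $\mathcal{FRDE}$ in [1, Theorem 1] is below one. If $F_{\mathcal A}\ne0$, then $\mathcal{FRDE}$ has $\kappa(c)=\infty$ for every $c$.*

The proofs of Proposition 1 and of all lemmas are in the appendix.

## III. Distributed Estimation and Adversary Detection

### A. $\mathcal{RFRE}$ Algorithm

Time is divided into rounds. Round $j$ has $b_j$ sensing steps followed by $2N$ communication steps, and it ends at time $t_j=\sum_{i\le j}(b_i+2N)$. Let $\bar y_{n,j}$ be the average of agent $n$'s measurements over the sensing steps. Its *report* is
$$z_{n,j}=F_n^\dagger H_n^T\Sigma_n^{-1}\bar y_{n,j}.$$

**Message Passing.** Each agent starts a table with $N$ slots and enters its own report. For $N-1$ steps, it sends its table to its neighbors and fills empty slots from the tables that it receives, breaking ties arbitrarily. It never overwrites a slot.

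In step $N$, it sends its table again. It raises its flag if the table is incomplete or if some neighbor fails to send an identical table. At all times, a flagged agent announces its flag, and any agent that hears such an announcement raises its own.

**Adversary Detection.** For a set $S$ of rounds, an agent computes from its tables
$$Q_S(\theta)=\sum_{i\in S}b_i\sum_{n=1}^N\|z_{n,i}-\theta\|_{F_n}^2,\qquad b_S=\sum_{i\in S}b_i .$$
Define the windows $U_j=(j-q_j,j]$ and $W_j=(j-2q_j,j]$, restricted to positive indices. Let
$$C_j=\{\theta\in\mathbb R^M:Q_{W_j}(\theta)\le\gamma_j\}.$$
At time $t_j$, the agent raises its flag if $C_i\cap C_j=\emptyset$ for some $i\le j$. Each $C_j$ is empty or a ball in $\|\cdot\|_F$, so this test only compares distances.

**Estimate Update.** Let $\hat\theta_j$ minimize $Q_{U_j}$, let $R_j$ be the minimum value, and put $B_j=b_{U_j}$. Then
$$Q_{U_j}(\theta)=R_j+B_j\|\theta-\hat\theta_j\|_F^2. \tag{1}$$
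For $t_j\le t<t_{j+1}$, an unflagged agent uses one of two rules. Its output before $t_2$ is arbitrary.

- *Least squares rule:* $x_n(t)=\hat\theta_j$.
- *Corrected rule:* Let $\tilde\theta_j$ minimize $\sum_{l\in\mathcal X}\|z_{l,j}-\theta\|_{F_l}^2$ jointly over $\theta$ and over sets $\mathcal X$ with $F_{\mathcal X}\succeq F/2$. Then $x_n(t)$ is the projection of $\tilde\theta_j$, in $\|\cdot\|_F$, onto the ball with center $\hat\theta_{j-1}$ and radius $r_{j-1}$, where
$$r_j=\Big(\sqrt{\gamma_j}-\sqrt{(\gamma_j-R_j)_+}\Big)\Big/\sqrt{B_j}.$$

The corrected rule moves toward the latest majority fit, but only as far as the earlier data show to be harmless. Its subset search is combinatorial.

Call round $j$ *accepted* if no normal agent is flagged after its communication step $N$ and the normal agents' tables pass the test at time $t_j$.

**Lemma 1.** *In an accepted round, the normal agents hold the same table, and it contains their true reports. The accepted rounds form an initial segment. If $T_n>t_j$ for some $n\in\mathcal N$, then round $j$ is accepted.*

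### B. Parameter Selection

Choose $K>0$ and set
$$h_j=(\log(j+2))^{1/5},\qquad q_j=\lceil h_j^2\rceil,\qquad b_j=\Big\lceil\exp\sum_{i\le j}h_i^{-1}\Big\rceil,$$
$$\gamma_j=\Big(\sqrt{2NMq_j}+\sqrt{2\big(K+\log j+2\log\log(j+2)\big)}\Big)^2 .$$
These parameters do not depend on $G$, $\mathcal A$, or $c$. Only $O(\log t\,(\log\log t)^{1/5})$ rounds occur by time $t$.

**Lemma 2.** *The sequences $q_j$, $j-q_j$, and $\gamma_j$ are nondecreasing. As $j\to\infty$,*
$$t_{j+1}\sim t_j\sim B_j,\qquad t_j=O(h_jb_j),\qquad t_j=o(t_{j+q_j}),\qquad \gamma_j\sim2h_j^5\sim2\log\log t_j .$$

In particular, $b_j=o(t_j)$ and $\gamma_j/B_j\sim\ell_{t_j}^2$.

## IV. Performance Analysis

### A. Performance with No Adversarial Agents

**Theorem 1.** *Let $\mathcal A=\emptyset$. Then $P_{FA}\to0$ as $K\to\infty$, and $P_{FA}\le3e^{-K}$ for Gaussian noise. Under either rule, the estimate computed with the test disabled satisfies $\sqrt t\,(x_n(t)-\theta^*)\Rightarrow N(0,F^{-1})$.*

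*Proof.* A false alarm requires $Q_{W_j}(\theta^*)>\gamma_j$ for some $j$. The variables $Q_{\{i\}}(\theta^*)$ are independent. Each is the squared norm of a normalized sum of $b_i$ i.i.d. vectors with identity covariance, in a dimension $p\le NM$.

For Gaussian noise, the inequality $\mathbb P(\chi_d>\sqrt d+\sqrt{2x})\le e^{-x}$ gives
$$\mathbb P(Q_{W_j}(\theta^*)>\gamma_j)\le\frac{e^{-K}}{j\log^2(j+2)} .$$
These bounds sum to less than $3e^{-K}$.

For general noise, we use the multivariate Berry–Esseen theorem [19, Section 18]. With moments of order $2+\epsilon_0$, a normalized sum of $b$ i.i.d. vectors differs from its Gaussian limit by $O(b^{-\epsilon_0/2})$, uniformly over convex sets. Kolmogorov distance is subadditive under independent sums. The preceding bound therefore increases by $O(\sum_{i\in W_j}b_i^{-\epsilon_0/2})$, which is summable in $j$ and does not depend on $K$. Each probability tends to zero as $K\to\infty$, so dominated convergence gives $P_{FA}\to0$.

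Finally, $\hat\theta_j$ is the least squares estimate from $B_j\sim t$ samples, so the central limit theorem applies. The correction has size at most $r_j\le R_j/\sqrt{\gamma_jB_j}$. This is $o(t_j^{-1/2})$ in probability, because $\mathbb ER_j\le NMq_j=o(\sqrt{\gamma_j})$. ∎

### B. Performance with Adversarial Agents

**Theorem 2.** *Let $\mathcal A$ be admissible and $c\ge1$, and define*
$$\Gamma_c=\tfrac1cF_{\mathcal N}^{-1}+\big(1-\tfrac1c\big)F^{-1}.$$
*Under the least squares rule, $\Phi(c,\kappa,\Gamma_c^{-1})=0$ for every $\kappa>1$. In particular,*
$$\kappa(c)\le\sqrt{1+\rho/c}.$$

Equivalently, an error above $\kappa\ell_t$, with $\kappa>1$, is flagged by time $ct$ for every $c\ge1$ with $c>\rho/(\kappa^2-1)$. The graph plays no role beyond Assumption 2.

**Theorem 3.** *Let $\mathcal A$ be admissible with $\rho<1$. Under the corrected rule, $\kappa(1)\le1$.*

Theorem 3 improves on the oracle that discards the adversarial data, whose constant is $\sqrt{1+\rho}$. Until the flag is raised, the network has the error envelope of $N$ honest sensors.

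Both proofs rest on one observation. The adversaries can wait indefinitely for unusual noise, provided that they keep $\theta^*$ nearly inside the sets $C_j$. Once they push it out, they are detected within a bounded multiple of the current time. During that single period, the normal agents' noise is typical.

The algorithm is equivariant under affine changes of parameter, so we take $\theta^*=0$ and $F=I$. Then $F_{\mathcal N}\succeq aI$, where $a=1/(1+\rho)$. Fix $\epsilon\in(0,1)$. For the starting time $s$ of Definition 1, let $j_0$ be the last round with $t_{j_0}\le\sqrt s$. Define
$$\sigma=\min\{j\ge j_0:\ j\text{ is accepted and }Q_{W_j}(0)>(1+\epsilon)\gamma_j\},$$
with $\min\emptyset=\infty$, and
$$\nu_i=b_i\sum_{n\in\mathcal N}\|z_{n,i}\|_{F_n}^2,\qquad Z=\sum_{i=\sigma+1}^{\sigma+q_\sigma}\nu_i .$$
Here $\nu_i$ is computed from the true measurements, whether or not round $i$ is accepted.

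The event $\{\sigma=j\}$ is determined by time $t_j$. Each later $\nu_i$ is independent of it and has mean at most $NM$. By Markov's inequality, for every attack,
$$\mathbb P(\sigma<\infty,\ Z>h_\sigma^3)\le 2NM/h_{j_0}\longrightarrow0. \tag{2}$$

For the rest of this subsection and in Lemmas 3 and 4, we exclude the event in (2) and take $s$ large. The remaining arguments are deterministic. All $o(\cdot)$ and $O(\cdot)$ terms refer to $s\to\infty$ and are uniform over attacks and sample paths.

**Lemma 3.** *If $\sigma<\infty$, then every accepted round $k$ satisfies $k<\sigma+q_\sigma$ and $t_k=O(t_\sigma)$.*

**Lemma 4.** *Let $j\ge\sigma$ be accepted, with $t_j\ge s/2$ and $e=\hat\theta_j\ne0$. Then*
$$B_j\|e\|^2\le(1+\epsilon+o(1))\gamma_j+\frac{\|e\|_{F_{\mathcal A}}^2}{\|e\|_{F_{\mathcal N}}^2}\,R_j . \tag{3}$$

The ratio in (3) is at most $\rho$. Lemma 4 says that any error beyond the attack-free envelope must appear in the residual $R_j$, which the agents observe. Note that $R_j\le\gamma_j$ in an accepted round, since $C_j\neq\emptyset$.

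*Proof (Theorem 2).* Let $t\ge s$ and $T_n>ct$ for some $n\in\mathcal N$. Choose $j\le k$ with $t_j\le t<t_{j+1}$ and $t_k\le ct<t_{k+1}$. By Lemma 1, round $k$ and all earlier rounds are accepted. Write $e=\hat\theta_j$, $B=B_j$, and $\gamma=\gamma_j$. We may assume $e\neq0$. By Lemma 2, it suffices to prove
$$B\|e\|_{\Gamma_c^{-1}}^2\le(1+\epsilon+o(1))\gamma. \tag{4}$$

If $j<\sigma$, then (1) gives $B\|e\|^2\le Q_{W_j}(0)\le(1+\epsilon)\gamma$. Since $\Gamma_c\succeq I$, this proves (4).

Suppose that $j\ge\sigma$, and let $S=(j,k]$. By Lemma 3, $k-j<q_\sigma\le q_k$, so $U_j\cup S\subseteq W_k$. Also, $b_S=(c-1+o(1))B$ and $\gamma_k\sim\gamma$. Choose $d\in C_k$. Then
$$R_j+B\|d-e\|^2+Q_S(d)\le\gamma_k. \tag{5}$$
By (3), $B\|e\|^2=O(\gamma)$, and hence $B\|d\|^2=O(\gamma)$.

Keep only the normal agents' terms in $Q_S$ and apply the triangle inequality:
$$\sqrt{Q_S(d)}\ge\sqrt{b_S}\,\|d\|_{F_{\mathcal N}}-\sqrt Z .$$
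Since $Z=o(\gamma)$, we get $Q_S(d)\ge(c-1)B\|d\|_{F_{\mathcal N}}^2-o(\gamma)$.

Let $D=I+(c-1)F_{\mathcal N}=cI-(c-1)F_{\mathcal A}$. The minimum of $\|d-e\|^2+(c-1)\|d\|_{F_{\mathcal N}}^2$ over $d$ is $e^T(I-D^{-1})e$. Thus (5) yields
$$R_j\le(1+o(1))\gamma-B\,e^T(I-D^{-1})e. \tag{6}$$

Put $\phi=\|e\|_{F_{\mathcal A}}^2/\|e\|^2$. Multiply (3) by $1-\phi$ and substitute (6):
$$B\big(\|e\|^2-\phi\,e^TD^{-1}e\big)\le(1+\epsilon+o(1))\gamma .$$
The matrix $D^{-1}$ is a nondecreasing function of $F_{\mathcal A}$. Chebyshev's sum inequality, applied in a common eigenbasis with weights $e_i^2/\|e\|^2$, gives
$$\phi\,e^TD^{-1}e\le e^TF_{\mathcal A}D^{-1}e .$$
Since $I-F_{\mathcal A}D^{-1}=cF_{\mathcal N}D^{-1}=\Gamma_c^{-1}$, inequality (4) follows.

As $\epsilon$ is arbitrary, (2) and (4) prove the first claim. The second follows from $\lambda_{\max}(\Gamma_c)=1+\rho/c$. ∎

*Proof (Theorem 3).* Let $T_n>t\ge s$ and $t_j\le t<t_{j+1}$. Write $e,B,R,r,\gamma$ for $\hat\theta_{j-1},B_{j-1},R_{j-1},r_{j-1},\gamma_{j-1}$.

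First, suppose that $j-1<\sigma$. Then $R+B\|e\|^2\le(1+\epsilon)\gamma$. Whatever the value of $\tilde\theta_j$,
$$\sqrt B\,\|x_n(t)\|\le\sqrt B(\|e\|+r)\le\sqrt{\gamma-R+\epsilon\gamma}+\sqrt\gamma-\sqrt{\gamma-R}\le(1+\sqrt\epsilon)\sqrt\gamma .$$

Second, suppose that $j-1\ge\sigma$. By Lemma 3, $\nu_j\le Z\le h_j^3$. Since $a>1/2$, the pair $(\theta,\mathcal X)=(0,\mathcal N)$ is feasible in the subset search, with value $\nu_j/b_j$. The optimal set $\mathcal X$ satisfies
$$F_{\mathcal X\cap\mathcal N}\succeq\tfrac12I-F_{\mathcal A}\succeq(a-\tfrac12)I .$$
The triangle inequality over $\mathcal X\cap\mathcal N$ gives
$$(a-\tfrac12)\|\tilde\theta_j\|^2\le4\nu_j/b_j=O(h_j^4/t_j)=o(\ell_t^2).$$

Projection is nonexpansive, and the projection of the origin has norm $(\|e\|-r)_+$. Hence $\|x_n(t)\|\le(\|e\|-r)_++o(\ell_t)$. By Lemma 4 and $\rho<1$,
$$\sqrt B(\|e\|-r)\le\sqrt{\gamma+R}+\sqrt{\gamma-R}-\sqrt\gamma+(\sqrt\epsilon+o(1))\sqrt\gamma .$$
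Concavity of the square root gives $\sqrt{\gamma+R}+\sqrt{\gamma-R}\le2\sqrt\gamma$.

In both cases, $\|x_n(t)\|\le(1+\sqrt\epsilon+o(1))\ell_t$. Together with (2), this proves the theorem. ∎

### C. Limits on All Algorithms

In this subsection, the noise is Gaussian. An algorithm may be randomized or centralized, and it may use unlimited communication. We require only that, when all agents follow it, its outputs are causal functions of their inputs and of an independent random seed.

We call an algorithm a *least squares algorithm* if, until time $T$, its estimate at time $t$ is the centralized least squares estimate from a deterministic set of $(1-o(1))t$ of the first $t$ inputs. Its flag rule is arbitrary. The first rule of $\mathcal{RFRE}$ is an example.

**Theorem 4.** *Fix $c\ge1$ and $\delta\in(0,1)$, and consider algorithms with $P_{FA}\le\delta$.*

1. *In every network and for every admissible $\mathcal A$, every least squares algorithm has $\Phi(c,\kappa,F)\ge1-\delta$ for all $\kappa<\sqrt{1+\rho/c}$.*
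2. *In every network, every algorithm has $\kappa(c)\ge1$ against $\mathcal A=\emptyset$.*
3. *Let $\rho\ge1$, $\kappa<\sqrt{1+\rho/c}$, and $\epsilon>0$. There is a network in which every algorithm has $\Phi(c,\kappa,F)\ge1-\delta-\epsilon$ against some admissible set with information ratio $\rho$.*

Part 2 is the iterated logarithm barrier for time-uniform estimation (compare [11], [12]), included for completeness. Parts 1 and 3 concern the additional damage before detection.

Let $\kappa^*(\rho,c)$ be the supremum, over Gaussian networks, of the best protection constant that an algorithm with $P_{FA}\le\delta$ can guarantee against all admissible sets with information ratio at most $\rho$. Since $\kappa(c)$ is nonincreasing in $c$, Theorems 1–4 give the main result.

**Corollary 1.** *For every $\delta\in(0,1)$ and $c\ge1$,*
$$\kappa^*(\rho,c)=\begin{cases}1,&0\le\rho<1,\\ \sqrt{1+\rho/c},&\rho\ge1.\end{cases}$$

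To prove Theorem 4, change coordinates so that $\Sigma_n=I$ and $F=H^TH=I$, where $H$ stacks the matrices $H_n$.

**Definition 2.** Admissible sets $\mathcal A_1,\dots,\mathcal A_L$, with complements $\mathcal N_i$, and unit vectors $v_1,\dots,v_L$ are *confusable with ratio $\rho>0$* if one stacked vector $g=(g_n)$ satisfies, for every $i$,
$$\|v_i\|_{F_{\mathcal N_i}}^2=\frac1{1+\rho},\qquad g_n=H_nv_i\ \ (n\in\mathcal N_i),\qquad H^Tg=0,\qquad\|g\|^2=\frac1\rho .$$
For $\rho=0$, only the first condition is required.

Fix such a family and a number $0<\kappa'<\sqrt{1+\rho/c}$. Put
$$\lambda=\frac c{c+\rho},\qquad\tau_k=k!,\qquad\Delta_k=\kappa'\ell_{\tau_k}.$$
Let $\Theta_1\subseteq\Theta$ be a ball, and let $\Theta_0$ be the concentric ball of half its radius. Draw $\theta^*$ uniformly from $\Theta_0$ and, independently, draw $i$ uniformly from $\{1,\dots,L\}$.

**Lemma 5.** *For each large $m$, there are attacks in which the agents of $\mathcal A_i$ follow the algorithm on altered inputs. With probability $1-o(1)$ as $m\to\infty$, they select an index $k\in(m,2m]$, and the following hold.*

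1. *For every algorithm, $\mathbb P(c\tau_{k-1}<T\le c\tau_k)=o(1)$.*
2. *Let $\zeta=\theta^*-\Delta_kv_i$. Given $k$, the joint law of $i$, $\zeta$, and the inputs up to time $\tau_k$ is within $o(1)$ in total variation, uniformly in $k$, of the following reference law. The index $i$ is uniform and independent of the rest, and $\zeta$ is uniform on $\Theta_0$. Given $\zeta$, the stacked inputs are independent Gaussian vectors with identity covariance. Their mean is $H\zeta$ up to time $\lambda\tau_k$ and $H\zeta+\Delta_kg$ afterwards.*

*Proof (Theorem 4).* Under the reference law, the inputs up to time $c\tau_{k-1}$ have law $\mathbb P_\zeta$. Hence $T>c\tau_{k-1}$ with probability at least $1-\delta$.

Fix $\omega\in(0,1)$. Let $x$ be a statistic of the inputs up to $\tau_k$ and the seed that equals $x_n(\tau_k)$ whenever $T>\tau_k$, for an agent $n\in\bigcap_i\mathcal N_i$. Suppose that, under the reference law,
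$$\mathbb P\big(T>c\tau_{k-1},\ \|x-\zeta-\Delta_kv_i\|>\omega\Delta_k\big)\ge p_0-o(1). \tag{7}$$
By Lemma 5, with probability at least $p_0-o(1)$, no flag is raised by time $c\tau_k$ and the error at time $\tau_k$ exceeds $\omega\kappa'\ell_{\tau_k}$. For each $m$, some fixed $\theta^*$ and $i$ do at least as well as the average. One value of $i$ occurs for infinitely many $m$, so
$$\Phi(c,\omega\kappa',F)\ge p_0\quad\text{against some }\mathcal A_i. \tag{8}$$

Suppose in addition that every ball of radius $\omega$ contains at most $L_0$ of the points $v_i$. Since $i$ is independent of everything else under the reference law, (7) holds for every algorithm with
$$p_0=(1-\delta)(1-L_0/L). \tag{9}$$

*Part 1.* Take $L=1$ and a unit vector $v$ with $F_{\mathcal A}v=\rho F_{\mathcal N}v$. If $\rho>0$, let $g_n=H_nv$ on $\mathcal N$ and $g_n=-H_nv/\rho$ on $\mathcal A$. This family is confusable. Since $H^Tg=0$, the least squares statistic has reference mean $\zeta$ and covariance $(1+o(1))I/\tau_k$. Its distance from $\zeta$ is therefore $o(\Delta_k)$ in probability. Thus (7) holds with $p_0=1-\delta$ for every $\omega<1$.

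*Part 2.* Take $\rho=0$, $\mathcal A_1=\mathcal A_2=\emptyset$, and $v_2=-v_1$. Then $L_0=1$ for every $\omega<1$, and (9) gives $p_0=(1-\delta)/2>0$.

*Part 3.* Use a complete graph whose agents are indexed by $\xi\in\{0,1\}^M$. Let $\pi$ be the product distribution with $\pi(\xi_i=1)=\rho/(1+\rho)$. Set $f(1)=1/\sqrt\rho$ and $f(0)=-\sqrt\rho$, and define
$$H_\xi=\sqrt{\pi(\xi)}\,\big(f(\xi_1),\dots,f(\xi_M)\big),\qquad g_\xi=\sqrt{\pi(\xi)/\rho},\qquad\mathcal N_i=\{\xi:\xi_i=1\}.$$
Under $\pi$, the variables $f(\xi_i)$ are independent with mean zero and variance one. Hence $F=I$, $H^Tg=0$, and $\|g\|^2=1/\rho$.

The matrix $F_{\mathcal N_i}$ is diagonal. Its $i$th entry is $1/(1+\rho)$, and its other entries are $\rho/(1+\rho)$. The information ratio of $\mathcal A_i$ is thus $\max(\rho,1/\rho)=\rho$. This is where we use $\rho\ge1$.

Let $v_i$ be the $i$th coordinate vector. Then $g_\xi=H_\xi v_i$ on $\mathcal N_i$, so the family is confusable with $L=M$. The agent $(1,\dots,1)$ belongs to every $\mathcal N_i$.

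The mean squared distance from any point to $l$ orthonormal vectors is at least $1-1/l$. We may therefore take $L_0=1/(1-\omega^2)$. Choose $\kappa'$ and $\omega$ with $\omega\kappa'=\kappa$, and then take $M\geq L_0/\epsilon$. Equations (8) and (9) complete the proof. ∎

## V. Examples

We evaluate the results on the network of [1], with Gaussian noise of equal variance. There, 340 agents measure the first two coordinates of $\theta^*\in\mathbb R^3$, and 160 agents measure the third. Suppose that $f$ of the latter are adversarial and that the normal agents remain connected. Then $\rho=f/(160-f)$. The table gives the asymptotic constants from Theorems 2–4; it does not report simulations.

| $f$ | $\rho$ | Rule | $\kappa(1)$ | $\kappa(5)$ |
|---|---|---|---|---|
| 79 | 79/81 | corrected | at most 1 | at most 1 |
| 80 | 1 | least squares | $\sqrt2$ | $\sqrt{6/5}$ |
| 150 | 15 | least squares | 4 | 2 |

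The experiments of [1] with $f=80$ lie exactly at the transition, and here the jump occurs in three dimensions. Split the 160 agents into halves $\mathcal A_1$ and $\mathcal A_2$, and assume that both are admissible. Let $v_1=-v_2$ be a unit vector along the third axis. Set $g_n=H_nv_1$ on $\mathcal A_2$, $g_n=H_nv_2$ on $\mathcal A_1$, and $g_n=0$ elsewhere.

This family is confusable with ratio one. By (8) and (9), no algorithm has a constant below $\sqrt{1+1/c}$ against both halves. Adding the eightieth adversary therefore raises the best guarantee at $c=1$ from $1$ to $\sqrt2$.

## VI. Conclusion

We have determined the minimax error of flag raising estimation before the alarm. If the normal agents hold a strict majority of the information in every direction, an attack causes no first-order loss before it is detected. Otherwise, the squared error can exceed the attack-free envelope by the factor $1+\rho/c$, and $\mathcal{RFRE}$ holds it to that factor.

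The results are asymptotic, and our error terms vanish slowly. For $\rho>1$, the bound is exact in every network among least squares algorithms, but our matching bound for all algorithms lets the dimension grow. The best constant for a fixed network with an adversarial majority remains open.

## Appendix

### A. Proof of Proposition 1

Let $\mathcal L$ be the graph Laplacian, let $D_H=\mathrm{blkdiag}(H_n)$, and let $\bar{\mathbf w}_t$ be the stacked running average of the noise. We use the following facts from [1, Theorem 1 and its proof]. The error of $\mathcal{FRDE}$ obeys
$$\mathbf e_{t+1}=(I-J)\mathbf e_t+\alpha D_H^T\bar{\mathbf w}_t,\qquad 0\prec J=\beta\mathcal L\otimes I+\alpha D_H^TD_H\preceq I,$$
with $\alpha,\beta>0$. No flag is raised on any input for which $(t+1)^\tau\|\bar{\mathbf w}_t\|\le K$ for all $t$, where $K$ and $\tau<1/2$ are its parameters. For a constant $C$ and every $K'>0$, the probability of exceeding the level $K'$ is at most $C/K'^2$. By hypothesis, $C/K^2<1$. Finally, $t^\tau\bar{\mathbf w}_t\to0$ almost surely.

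Choose a small $v$ with $F_{\mathcal A}v\ne0$. Let $\mathbf f_n=H_nv$ on $\mathcal A$ and $\mathbf f_n=0$ on $\mathcal N$. The adversaries follow $\mathcal{FRDE}$, but add $(t+1)^{-\tau}\mathbf f$ to their running averages. With probability at least $1-C/(K-\|\mathbf f\|)^2>0$, no flag is ever raised. The stable recursion gives $t^\tau\mathbf e_t\to\xi$, where $J\xi=\alpha D_H^T\mathbf f$.

Suppose that $\xi_n=0$ for all $n\in\mathcal N$. Taking the inner product of this equation with $\xi-\mathbf 1\otimes v$ gives
$$\beta\,\xi^T(\mathcal L\otimes I)\xi+\alpha\sum_{n\in\mathcal A}\|H_n(\xi_n-v)\|^2=0 .$$
Connectivity forces $\xi=0$, and then $F_{\mathcal A}v=0$, a contradiction. Hence some normal agent has an error of order $t^{-\tau}$, which exceeds every multiple of $\ell_t$. ∎

### B. Proof of Lemma 1

If no normal agent is flagged after step $N$, then adjacent normal agents hold identical complete tables. By connectivity, all normal tables agree. Each normal agent's own slot is correct, so all normal slots are correct.

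A flag raised by a normal agent by step $N$ reaches every normal agent during the remaining $N$ steps. If there is no such flag, all normal agents perform the same test on the same data. Thus, if round $j$ is not accepted, every normal agent is flagged by time $t_j$, and no later round is accepted. ∎

### C. Proof of Lemma 2

Monotonicity follows from $0\le h_{j+1}^2-h_j^2\le1$. Let $\beta_j=\exp\sum_{i\le j}h_i^{-1}$ and $A_j=\sum_{i\le j}\beta_i$. Since $e^{j/h_j}\le\beta_j\le e^j$, we have $t_j=A_j+O(j)\sim A_j$ and $\log\log t_j\sim\log j$. This gives the claim about $\gamma_j$.

For $i\le i'\le j$, we have $\beta_i\le e^{-(i'-i)/h_j}\beta_{i'}$. Therefore
$$A_j\le(1+h_j)\beta_j,\qquad A_{j-q}\le e^{-q/h_j}A_j\quad(0\le q<j).$$
The first bound gives $t_j=O(h_jb_j)$. Since $q_j/h_j$ and $q_j/h_{j+q_j}$ diverge, the second gives $B_j\sim t_j$ and $t_j=o(t_{j+q_j})$. Finally, $\beta_{j+1}/\beta_j\to1$ implies $\beta_j=o(A_j)$, so $t_{j+1}\sim t_j$. ∎

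### D. Proof of Lemma 3

Let $k\in(\sigma,\sigma+q_\sigma]$ be accepted, and choose $d\in C_\sigma\cap C_k$. The triangle inequality gives
$$\sqrt{(1+\epsilon)\gamma_\sigma}<\sqrt{Q_{W_\sigma}(0)}\le\sqrt{\gamma_\sigma}+\sqrt{t_\sigma}\,\|d\| .$$
Hence $\|d\|\ge(\epsilon/3)\sqrt{\gamma_\sigma/t_\sigma}$.

The rounds $S=(\sigma,k]$ lie in $W_k$. Using only their normal reports, we obtain
$$\sqrt{a\,b_S}\,\|d\|\le\sqrt{\gamma_k}+\sqrt Z=(1+o(1))\sqrt{\gamma_\sigma}.$$
Thus $b_S\le(9+o(1))t_\sigma/(a\epsilon^2)$, and $t_k\le t_\sigma+b_S+2Nq_\sigma=O(t_\sigma)$.

By Lemma 2, this is impossible for $k=\sigma+q_\sigma$. That round is therefore not accepted, and neither is any later round. ∎

### E. Proof of Lemma 4

Lemma 3 and $t_j\ge s/2$ imply $\sigma>j_0$ and $\sigma\in U_j$. Split $U_j$ into the rounds $U^-$ before $\sigma$, round $\sigma$ itself, and the rounds $U^+$ after $\sigma$.

Since $i-q_i$ is nondecreasing, $U^-\subseteq W_{\sigma-1}$. The minimality of $\sigma$ gives
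$$E:=Q_{U^-}(0)\le(1+\epsilon)\gamma_j .$$
Write $B=B_j$, $Y=Q_{U_j}(0)=R_j+B\|e\|^2$, and $\phi=\|e\|_{F_{\mathcal A}}^2/\|e\|^2\le1-a$.

The normal equations give
$$B\|e\|^2=\sum_{i\in U_j}\sum_nb_i\,e^TF_nz_{n,i}.$$
Apply the Cauchy–Schwarz inequality separately to four groups of terms: $U^-$, the adversarial terms of $U^+$, the normal terms of $U^+$, and round $\sigma$. After division by $\|e\|$,
$$B\|e\|\le\sqrt{b_{U^-}E}+\sqrt{b_{U^+}\,\phi\,(Y-E)}+\sqrt{BZ}+\sqrt{b_\sigma Y}.$$
The first two terms sum to at most $\sqrt B\sqrt{E+\phi(Y-E)}$. Also, $Z=o(\gamma_j)$ and $b_\sigma=o(B)$. Squaring gives
$$B\|e\|^2\le(1-\phi)E+\phi\big(R_j+B\|e\|^2\big)+o(Y+\gamma_j).$$
Since $1-\phi\ge a$ and $R_j\le\gamma_j$, it follows that
$$B\|e\|^2\le E+\frac\phi{1-\phi}R_j+o\big(B\|e\|^2+\gamma_j\big).$$
This first shows that $B\|e\|^2=O(\gamma_j)$, and then gives (3). ∎

### F. Proof of Lemma 5

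Let $u=\lambda\kappa'^2<1$. Choose $u<u_1<u_2<1$ with $2u_2>1+u_1$, and put $p=m^{-u_2}$. Uniformly for $k\in(m,2m]$,
$$\lambda\tau_k\Delta_k^2=(2u+o(1))\log m,\qquad\tau_{k-1}\Delta_k^2=o(1). \tag{10}$$

We use one Gaussian fact. Let $\mathbb G$ and $\mathbb G'$ have identity covariance and means at squared distance $d^2\le(2u+o(1))\log m$. Under $\mathbb G$, the variable $\log(d\mathbb G/d\mathbb G')$ has law $N(d^2/2,d^2)$. Hence, uniformly over events $A$,
$$\mathbb G\big(d\mathbb G/d\mathbb G'>m^{u_1}\big)=o(1),\qquad\mathbb G(A)\le m^{u_1}\mathbb G'(A)+o(1). \tag{11}$$

**The attack.** Fix $\theta^*$ and $i$, and let $\zeta_k=\theta^*-\Delta_kv_i$. Let $\Lambda_k$ be the likelihood ratio of $\mathbb P_{\zeta_k}$ to $\mathbb P_{\theta^*}$ for the measurements in $(c\tau_{k-1},\lambda\tau_k]$. Define
$$\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le m^{u_1}\}.$$
The adversaries initially behave normally. For $k=m+1,\dots,2m$, if they have not yet launched, they launch at time $\lfloor\lambda\tau_k\rfloor$ with probability $p\Lambda_k'$. This probability is at most $m^{u_1-u_2}=o(1)$.

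After launching at index $k$, they add deterministic offsets to their own measurements in two stages.

- On $(\lambda\tau_k,\tau_k]$, they make the stacked mean equal to $H\zeta_k+\Delta_kg$. This is possible because its normal components already equal $H_n\theta^*$. The interval is empty if $\rho=0$.
- After $\tau_k$, they make their own means equal to $H_n\theta_k'$, where
$$\theta_k'=\zeta_k+\mu\Delta_kv_i,\qquad\mu=\frac{c-1}{c+\rho}.$$

**The law at launch.** The variables $\Lambda_k'$ are independent, since they involve disjoint intervals. By (10) and (11), $\mathbb E\Lambda_k'=1-o(1)$. Also, $\mathbb E(\Lambda_k')^2\le m^{u_1}$.

Let $\Pi_k=\prod_{m<l<k}(1-p\Lambda_l')$. The probability of launching at $k$ is
$$p_k=p\,\mathbb E\Lambda_k'\,\mathbb E\Pi_k\le p .$$
It does not depend on $\theta^*$ or $i$, because the law of $\Lambda_l$ depends only on $\Delta_l$ and the length of its interval. Moreover, $\sum_kp_k\ge1-(1-p/2)^m\to1$.

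Independence gives
$$\frac{\mathbb E\Pi_k^2}{(\mathbb E\Pi_k)^2}\le\big(1+4p^2m^{u_1}\big)^m\longrightarrow1 .$$
Conditionally on launching at $k$, the true measurements have density $\Pi_k\Lambda_k'/(\mathbb E\Pi_k\,\mathbb E\Lambda_k')$ with respect to $\mathbb P_{\theta^*}$. Since $\Pi_k$ and $\Lambda'_k$ are independent, the $L^1$ distance from this density to $\Lambda_k$ is at most
$$\mathbb E\Big|\frac{\Pi_k}{\mathbb E\Pi_k}-1\Big|+\mathbb E\Big|\frac{\Lambda_k'}{\mathbb E\Lambda_k'}-\Lambda_k\Big|=o(1).$$

Thus the inputs up to time $c\tau_k$ are within $o(1)$ in total variation of a Gaussian law $\mathbb G_k$ with identity covariance. Its mean is $H\theta^*$ up to time $c\tau_{k-1}$, then $H\zeta_k$ up to time $\lambda\tau_k$, and thereafter as prescribed by the attack.

**Part 2.** By (10), replacing the initial mean $H\theta^*$ with $H\zeta_k$ changes $\mathbb G_k$ by $o(1)$ in total variation. For each $i$, the law of $\zeta_k$ is the uniform law on $\Theta_0$ shifted by $o(1)$. The launch probabilities do not depend on $\theta^*$ or $i$. These facts give the reference law.

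**Part 1.** Since $H^Tg=0$, the squared distance between the means of $\mathbb G_k$ and $\mathbb P_{\theta_k'}$, over the times up to $c\tau_k$, is at most
$$\tau_k\Delta_k^2\Big[\mu^2+\frac1{c+\rho}+\frac{(c-1)(1-\mu)^2}{1+\rho}\Big]+o(1)=\lambda\tau_k\Delta_k^2+o(1).$$
The first term comes from the difference between $\zeta_k$ and $\theta_k'$ before time $\tau_k$. The second is $(1-\lambda)\|g\|^2$ and is absent if $\rho=0$. The third comes from the normal agents after time $\tau_k$.

Let $\mathcal T_k=(c\tau_{k-1},c\tau_k]$. By (10) and (11), applied jointly with the independent seed,
$$\mathbb G_k(T\in\mathcal T_k)\le m^{u_1}\,\mathbb P_{\theta_k'}(T\in\mathcal T_k)+o(1).$$

Now average over $\theta^*$ and $i$. For large $m$, the density of $\theta_k'$ is at most $2^M$ times the uniform density on $\Theta_1$. Let $\bar{\mathbb P}$ be the mixture of $\mathbb P_\theta$ over that uniform law. The intervals $\mathcal T_k$ are disjoint, so the probability in Part 1 is at most
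$$o(1)+2^Mm^{u_1}\sum_kp_k\,\bar{\mathbb P}(T\in\mathcal T_k)\le o(1)+2^Mm^{u_1-u_2}=o(1).\qquad∎$$
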